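# Minimax Regret in Rank-One Adversarial Kernel Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial kernel bandits were introduced with a rank-one adversary, whose loss in round $t$ is $K(\cdot,z_t)$. For the Matérn$(\nu,d)$ kernel, the best known regret in this model is $\widetilde O(T^{(\nu+d)/(2\nu+d)})$, whose exponent tends to $1$ as $d$ grows. We determine the true exponents. When the incurred loss is observed exactly, the minimax regret is $\widetilde\Theta(\sqrt T)$ for every $\nu$ and $d$, and the upper bound extends to all Gaussian scale mixtures. When feedback is noisy, or the adversary plays nonnegative mixtures of rank-one losses, it is $T^{(2\nu+2d)/(4\nu+3d)+o(1)}$. This exponent is below $2/3$ in every dimension. Finally, for general kernels with uniform polynomial eigendecay of exponent $\beta$, the worst-case rank-one regret is $\widetilde\Theta(T^{(\beta+1)/(2\beta)})$, whatever the number of actions.

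## 1 Introduction

In adversarial kernel bandits, a learner repeatedly chooses an action and sees one value of a loss function that an adversary has selected from a reproducing kernel Hilbert space (RKHS). Chatterji et al. (2019) introduced the problem with a *rank-one* adversary, who chooses a point $z_t$ and charges the similarity $K(x_t,z_t)$. The cumulative loss is then a kernel density estimate of points that the learner never sees.

Zhang et al. (2026) and Iwazaki (2026) recently solved the problem for an adversary that may use the whole RKHS ball. For the Matérn kernel their regret is $\widetilde O(T^{(\nu+d)/(2\nu+d)})$, which is also the best known guarantee against rank-one adversaries. The matching lower bound, however, uses losses that are not rank-one. The lower bound of Chatterji et al. concerns an infinite-dimensional linear kernel, and Zhang et al. (2026, Appendix B.1) explain why their upper bound does not match it. The original question has therefore remained open:

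> *What is the minimax regret against a rank-one adversary, and does the effective dimension of the kernel determine it?*

**Contributions.** We find the minimax exponents for the Matérn kernel on $[0,1]^d$, for all $\nu>0$ and $d\ge1$. They are strictly smaller than the effective dimension suggests.

| Adversary | Feedback | Exponent of $T$ | As $d\to\infty$ |
|---|---|---|---|
| RKHS ball (prior work) | exact | $\frac{\nu+d}{2\nu+d}$ | $1$ |
| Rank-one (Theorem 1) | exact | $\frac12$ | $\frac12$ |
| Rank-one (Theorem 2) | noisy | $\frac{2\nu+2d}{4\nu+3d}$ | $\frac23$ |
| Nonnegative mixtures (Theorem 2) | exact or noisy | $\frac{2\nu+2d}{4\nu+3d}$ | $\frac23$ |
| Signed rank-one (Theorem 2) | noisy | $\frac{2\nu+d}{4\nu+d}$ | $1$ |

The last row shows that positivity is what keeps the noisy exponent away from $1$. A nonnegative mixture may have only about $2\nu$ derivatives, yet its regret exponent is that of a class with $2\nu+d$ derivatives. Our main technical result (Lemma 4) shows that concentrated positive mass can be detected using only near-optimal actions, however thin or curved the set of such actions is.

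We also close the gap for general kernels with uniform polynomial eigendecay (Theorem 3). The upper bound has no $\log|\mathcal X|$ factor, and the lower bound is proved in the same model.

All rates are for fixed $d$. The constants depend on $d$, and Theorem 2 leaves a $T^{o(1)}$ gap.

## 2 Related Works

**Stochastic kernel bandits.** Over the RKHS ball, the regret is $\sqrt{T\gamma_T}$ up to logarithmic factors in $T$ and $|\mathcal X|$, where $\gamma_T$ is the maximum information gain. The upper bound is due to Valko et al. (2013). Lower bounds were proved by Scarlett et al. (2017) for specific kernels and by Ma and Scarlett (2026) in general. For Hölder smoothness $\alpha$, local polynomials give regret $\widetilde O(T^{(\alpha+d)/(2\alpha+d)})$ (Liu et al., 2021).

**Adversarial kernel bandits.** Chatterji et al. (2019) obtained $\widetilde O(T^{\beta/(2(\beta-1))})$ against rank-one adversaries. Takemori and Sato (2021) allowed general adversaries at a worse rate. The near-optimal algorithms of Zhang et al. (2026) and Iwazaki (2026) use a regularized importance-weighted estimator (see also Camilleri et al., 2021). Our first algorithm applies that estimator locally, at a random bandwidth.

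**Sparse losses.** Sparse nonnegative losses are known to be easy in multi-armed bandits (Kwon and Perchet, 2016; Bubeck et al., 2018). Theorem 1 exploits sparsity at every bandwidth. Its pruning step combines the truncation of rarely played arms (Allenberg et al., 2006) with the outlier removal of Dunagan and Vempala (2004).

**Exploratory distributions.** Reducing adversarial regret to a one-step exploration problem is a standard method (Bubeck et al., 2015; Lattimore and György, 2021; Foster et al., 2022), and Lemma 2 is a version of it. Our contribution is the exploratory distribution. Its partition is related to the adaptive approximation scheme of Birman and Solomyak (1967), but it must also control a measure that the learner does not know.

## 3 Problem Setup

**Kernels.** A *Gaussian scale mixture* on $\mathbb R^d$ is a kernel
$$K(x,z)=\int_0^\infty G_s(x,z)\,\varrho(ds),\qquad G_s(x,z)=e^{-\|x-z\|^2/s^2},$$
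where $\varrho$ is a probability measure on $(0,\infty)$. Examples include the squared exponential, rational quadratic and Matérn kernels. The Matérn kernel with smoothness $\nu$ and any lengthscale has
$$\varrho(ds)=c_0s^{2\nu-1}e^{-c_1s^2}ds$$
for constants $c_0,c_1>0$. Since $G_s$ is $1/s$-Lipschitz and takes values in $[0,1]$, the Matérn kernel is Hölder with exponent $\min(\nu,1)$.

We write $U=[0,1]^d$ and $f_\mu=\int K(\cdot,z)\,\mu(dz)$. The letters $c,C$ denote positive constants independent of $T$.

**Learning protocol.** An oblivious adversary fixes losses $\ell_1,\dots,\ell_T$. In round $t$ the learner chooses $x_t\in\mathcal X$ and receives feedback. Its regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\ell_t(x_t)-\inf_{x\in\mathcal X}\sum_{t=1}^T\ell_t(x),$$
and $\mathcal R_T^*$ denotes the minimax value. We consider three adversaries.

- *Rank-one:* $\ell_t=K(\cdot,z_t)$ with $z_t\in\mathbb R^d$, as in Chatterji et al. (2019).
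- *Mixture:* $\ell_t=f_{\mu_t}$, where $\mu_t\ge0$ has mass at most $1$.
- *Signed rank-one:* $\ell_t=\pm K(\cdot,z_t)$, with the sign chosen in each round.

All these losses lie in the RKHS unit ball. *Exact* feedback is the value $\ell_t(x_t)$. *Noisy* feedback is any variable in $[-1,1]$ whose mean, given the past and $x_t$, is $\ell_t(x_t)$.

**Remark 1.** Zhang et al. (2026) describe the rank-one model with $z_t\in\mathcal X$. All our upper bounds cover that version, as do the lower bounds in Theorems 1 and 3. The lower bounds in Theorem 2 also use points $z_t$ outside the action set.

## 4 Exponential Weights with Localized Estimators

### 4.1 The Effective Dimension Obstacle

The following heuristic explains the exponents. A hard instance hides a bump of width $w$ and height $\varepsilon$ in one of $w^{-d}$ cells. The RKHS ball permits $\varepsilon\approx w^\nu$, and a signed measure of unit mass permits $\varepsilon\approx w^{2\nu}$. If the measure must stay nonnegative wherever the bump is placed, its density can only change by $O(1)$, which gives $\varepsilon\approx w^{2\nu+d}$. The effective dimension of $K$ does not distinguish these cases.

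An upper bound must also handle atoms, which create singularities of order $2\nu$ at unknown locations. With exact rank-one feedback, the learner can separate the bandwidths and treat each one locally. With noisy feedback it cannot, so it has to test for concentrated mass. It can afford accurate tests only at near-optimal actions, and these may lie close to a curved set of any dimension.

### 4.2 Our Algorithms

A Gaussian scale mixture is strictly decreasing in distance. Exact rank-one feedback therefore reveals $\|x_t-z_t\|$, and hence $G_s(x_t,z_t)$ for every $s$.

**Algorithm 1 (exact rank-one feedback).** The inputs are a finite set $\mathcal X$ and $\eta,\lambda>0$. Start with $p_1$ uniform. In round $t$:

1. Draw $s\sim\varrho$. Let $\Phi$ be the feature map of $G_s$, and partition $\mathbb R^d$ into a grid of cubes of side $s$.
2. For each cube $Q$, set $A_Q=\mathcal X\cap Q$ and $\Sigma_Q=\lambda I+\sum_{x\in A_Q}p_t(x)\Phi(x)\Phi(x)^\top$. While some $x\in A_Q$ has $\|\Phi(x)\|^2_{\Sigma_Q^{-1}}>1/\eta$, delete it from $A_Q$ and recompute $\Sigma_Q$.
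3. Play $x_t\sim p_t$, independently of $s$, and compute $G_s(x_t,z_t)$.
4. If $x$ and $x_t$ lie in the same $A_Q$, set $\hat\ell_t(x)=G_s(x_t,z_t)\langle\Phi(x),\Sigma_Q^{-1}\Phi(x_t)\rangle$. Otherwise set $\hat\ell_t(x)=0$.
5. Update $p_{t+1}(x)\propto p_t(x)e^{-\eta\hat\ell_t(x)}$.

For the other models we choose the estimator by optimization. Let $\mathcal X$ be finite and let $\mathcal F\subset[-1,1]^{\mathcal X}$ be convex. By randomized rounding, we may assume that the feedback is $y_t\in\{\pm1\}$. For distributions $p,q$ on $\mathcal X$ and $\hat\ell:\mathcal X\times\{\pm1\}\times\mathcal X\to[-6,6]$, define
$$J_q(p,\hat\ell;f,x)=\mathbb E\Big[f(v)-f(x)+2\gamma\Big(\hat\ell(v,y,x)+\log\sum_{x'}q(x')e^{-\hat\ell(v,y,x')}\Big)\Big],$$
where $v\sim p$ and $y\in\{\pm1\}$ has conditional mean $f(v)$.

**Algorithm 2 (general feedback).** The inputs are $\mathcal F$ and $\gamma>0$. Start with $q_1$ uniform. In round $t$:

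1. Choose $(p_t,\hat\ell_t)$ to minimize $\sup_{f\in\mathcal F,\,x\in\mathcal X}J_{q_t}(p,\hat\ell;f,x)$.
2. Play $x_t\sim p_t$ and observe $y_t$.
3. Update $q_{t+1}(x)\propto q_t(x)e^{-\hat\ell_t(x_t,y_t,x)}$.

When $\mathcal X=U$ and $K$ is Matérn, we run the algorithms on a grid so fine that rounding to it changes each loss by at most $T^{-2}$. By Hölder continuity, the logarithm of the grid size is $O(\log T)$.

### 4.3 Regret Guarantees

**Theorem 1.** *Let $K$ be any Gaussian scale mixture, let $\mathcal X\subset\mathbb R^d$ be finite, and let $T\ge2$. Against a rank-one adversary with exact feedback, Algorithm 1 with suitable $\eta,\lambda$ satisfies*
$$\mathcal R_T\le C_d\sqrt{T(\log T)^{d+1}\log(e|\mathcal X|)},$$
*where $C_d$ depends only on $d$. For every Matérn kernel on $\mathcal X=U$,*
$$c\sqrt T\le\mathcal R_T^*\le C\sqrt T(\log T)^{(d+2)/2}.$$

**Theorem 2.** *Let $K$ be a Matérn$(\nu,d)$ kernel and let $\mathcal X=U$.*

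*(i) For a rank-one adversary with noisy feedback, and for a mixture adversary with either kind of feedback,*
$$\widetilde\Omega\big(T^{\frac{2\nu+2d}{4\nu+3d}}\big)\le\mathcal R_T^*\le T^{\frac{2\nu+2d}{4\nu+3d}+o(1)}.$$

*(ii) For a signed rank-one adversary with noisy feedback, $\mathcal R_T^*=\widetilde\Theta\big(T^{\frac{2\nu+d}{4\nu+d}}\big)$.*

Our last result concerns a kernel with $K(x,x)\le1$ on an arbitrary set $\mathcal X$. Following Zhang et al. (2026), say that it has *uniform $\beta$-polynomial eigendecay* if, for some $C$, the $j$-th eigenvalue of $\mathbb E_{x\sim p}[\Phi(x)\Phi(x)^\top]$ is at most $Cj^{-\beta}$ for all $j$ and all finitely supported $p$. Here $\Phi$ is the feature map of $K$.

**Theorem 3.** *Let $\beta>1$, and consider rank-one losses with $z_t\in\mathcal X$ and exact feedback. Every kernel with uniform $\beta$-polynomial eigendecay has $\mathcal R_T^*=\widetilde O(T^{(\beta+1)/(2\beta)})$, whatever the cardinality of $\mathcal X$. Some fixed kernel with this decay has $\mathcal R_T^*=\widetilde\Omega(T^{(\beta+1)/(2\beta)})$.*

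## 5 Regret Analysis

This section proves the upper bounds of Theorems 1 and 2. Lemmas 2–4 are proved in Appendix A, the lower bounds in Appendix B, and Theorem 3 in Appendix C.

### 5.1 Upper Bound in Theorem 1

Take $\lambda=T^{-2}$.

**Lemma 1 (Pruning is cheap).** *There is $\Gamma=C_d(\log T)^{d+1}\ge1$ such that, in every cube, $\log\det(\Sigma_Q/\lambda)\le\Gamma$ throughout step 2, and the deleted points have $p_t$-mass at most $\eta\Gamma$.*

*Proof.* Rescale so that $s=1$ and $Q\subset U$. We may use the features $e^{-\|u\|^2}\sqrt{2^{|\mathbf i|}/\mathbf i!}\,u^{\mathbf i}$, indexed by multi-indices $\mathbf i$. The squares of those with $|\mathbf i|>J$ sum to $\mathbb P(\mathrm{Poisson}(2\|u\|^2)>J)$, which is at most $\lambda$ for some $J=O_d(\log T)$.

Thus the eigenvalues of $\Sigma_Q-\lambda I$ are at most $1$, and all but $\binom{J+d}{d}$ of them sum to at most $\lambda$. The log-determinant is at most $\binom{J+d}{d}\log(1+1/\lambda)+1$.

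Deleting $x$ multiplies $\det(\Sigma_Q/\lambda)$ by $1-p_t(x)\|\Phi(x)\|^2_{\Sigma_Q^{-1}}\le e^{-p_t(x)/\eta}$. The determinant never falls below $1$, which gives the second claim. ∎

Condition on the past and on $s$. Put $g=G_s(\cdot,z_t)$ and $b_Q=\sup_Qg\le1$. The Gaussian factorizes over coordinates, so
$$\sum_Qb_Q\le\Big(1+2\sum_{i\ge0}e^{-i^2}\Big)^d\le4^d.$$

*Bias.* For $x\in A_Q$,
$$\mathbb E\hat\ell_t(x)=g(x)-\lambda\langle\Phi(x),\Sigma_Q^{-1}\Phi(z_t)\rangle .$$
By Cauchy–Schwarz, the last term has magnitude at most $\sqrt{\lambda/\eta}$. For a deleted point, $\hat\ell_t(x)=0\le g(x)$. Hence, for any comparator $x_*$, Lemma 1 gives
$$\langle p_t,g\rangle-g(x_*)\le\mathbb E\big[\langle p_t,\hat\ell_t\rangle-\hat\ell_t(x_*)\big]+4^d\eta\Gamma+2\sqrt{\lambda/\eta}.\tag{1}$$

*Range and variance.* Pruning ensures $|\hat\ell_t|\le1/\eta$. Moreover,
$$\mathbb E\langle p_t,\hat\ell_t^{\,2}\rangle\le\sum_Qb_Q^2\sum_{x\in A_Q}p_t(x)\|\Phi(x)\|^2_{\Sigma_Q^{-1}}\le4^d\Gamma,$$
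because each inner sum equals $\operatorname{Tr}(I-\lambda\Sigma_Q^{-1})\le\log\det(\Sigma_Q/\lambda)$.

Averaging over $s$ turns $g$ into $\ell_t$. Summing (1) and applying the standard exponential-weights inequality gives
$$\mathcal R_T\le\frac{\log|\mathcal X|}{\eta}+2\cdot4^d\eta\Gamma T+2\eta^{-1/2}.$$
The choice $\eta=\sqrt{\log(e|\mathcal X|)/(\Gamma T)}$ proves the bound. ∎

### 5.2 Upper Bounds in Theorem 2

**Lemma 2 (From exploration to regret).** *Suppose that for every $\bar f\in\mathcal F$ there is a distribution $p$ such that*
$$\mathbb E_p\bar f-f(x)\le\varepsilon+\gamma\,\mathbb E_p(f-\bar f)^2\qquad\text{for all }f\in\mathcal F,\ x\in\mathcal X.$$
*Then Algorithm 2 has $\mathcal R_T\le\varepsilon T+2\gamma\log|\mathcal X|$ against losses in $\mathcal F$.*

**Polynomials.** Let $\mathcal P$ be the space of polynomials of degree at most $D=\lceil2\nu\rceil+d+1$, and let $n=\dim\mathcal P$. Every nonempty compact set $S$ has at most $n$ *interpolation nodes* $x_i\in S$, with polynomials $P_i\in\mathcal P$, such that on $S$
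$$|P_i|\le1,\qquad P=\sum_iP(x_i)P_i\quad\text{for all }P\in\mathcal P.\tag{2}$$
To obtain them, maximize the absolute evaluation determinant of a basis of $\mathcal P|_S$ and use Cramer's rule.

**Local mass.** For a closed dyadic cube $Q\subset U$ with lower corner $c_Q$ and side $h_Q$, define
$$m_\mu(Q)=\int\omega\Big(\frac{z-c_Q}{h_Q}\Big)|\mu|(dz),\qquad\omega(z)=(1+\|z\|)^{-d-1}.$$
With $C_1=(1+\sqrt d)^{d+1}$, the triangle inequality and the summability of $\omega$ over $\mathbb Z^d$ give
$$m_\mu(Q')\le C_1m_\mu(Q)\ \text{ for }Q'\subset Q,\qquad\sum_{Q:\,h_Q=h}m_\mu(Q)\le C|\mu|(\mathbb R^d).\tag{3}$$
For $0<h\le1$, define the short-range kernel
$$K_h(y)=c_0\int_0^1e^{-\|y\|^2/s^2}s^{2\nu-1}e^{-c_1h^2s^2}ds.$$

**Lemma 3 (Local expansion).** *Let $\mu$ be a finite signed measure with $m_\mu(Q)\le M$. Let $h=h_Q$, and let $\mu'$ be the image of $\mu/M$ under $z\mapsto(z-c_Q)/h$. Then for $u\in U$,*
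$$\frac{f_\mu(c_Q+hu)}{Mh^{2\nu}}=(K_h*\mu')(u)+g(u)+P(u),$$
*where $P\in\mathcal P$ and $\|g\|_{C^k(U)}\le C(k)$ for every $k$. On $U$, the function $K_h*\mu'$ is bounded and Hölder, uniformly in $h$ and $\mu'$. In particular, for a constant $C_0$, $f_\mu$ is within $C_0Mh^{2\nu}$ of an element of $\mathcal P$ on $Q$.*

The next lemma is a partial converse, and it is where positivity enters.

**Lemma 4 (Certifying that mass is spread out).** *For each $\delta\in(0,1)$ there are constants $L$ and $\tau\in(0,1]$ with the following property. Let $Q$ be a dyadic cube, and let $S=\{x\in Q:R(x)\le0\}$ be nonempty, with $R\in\mathcal P$. Then there exist*

- *a set $Z\subset S$ of at most $L$ test points,*
- *at most $L$ proper dyadic subcubes $Q_i$ of $Q$ that have disjoint interiors and cover $S$, and*
- *numbers $\theta_i>0$ with $\sum_i\theta_i(h_{Q_i}/h_Q)^\delta\le\frac12$,*

*such that the following holds for every finite $\mu\ge0$ and every $M>0$. If $m_\mu(Q)\le M$ and $f_\mu$ is within $\tau Mh_Q^{2\nu}$ of some element of $\mathcal P$ on $Z$, then $m_\mu(Q_i)\le\theta_iM$ for all $i$.*

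**Lemma 5 (Exploratory distribution).** *Consider either of two classes:*

*(i) $\mathcal F=\{f_\mu:\mu\ge0,\ \mu(\mathbb R^d)\le1\}$, with $\alpha=2\nu+d-\delta$ for a fixed $0<\delta<\min(1,2\nu)$;*

*(ii) $\mathcal F=\{f_\mu:|\mu|(\mathbb R^d)\le1\}$, with $\alpha=2\nu$.*

*For every $\varepsilon\in(0,\frac12)$ and $\bar f\in\mathcal F$, there is a finitely supported $p$ on $U$ such that for all $f\in\mathcal F$ and $x\in U$,*
$$\mathbb E_p\bar f-f(x)\le C\varepsilon+C\varepsilon^{-1-d/\alpha}\log(1/\varepsilon)\,\mathbb E_p(f-\bar f)^2.$$
*The constant $C$ depends only on the kernel, $d$ and $\delta$.*

*Proof.* We first treat (i). Write $\bar f=f_{\bar\mu}$, $\Delta=\bar f-\min_U\bar f$ and $A=4C_0(n+1)$.

**Step 1: A tree of cubes.** Each node $Q$ has a budget $M_Q\ge m_{\bar\mu}(Q)$ and an amplitude $a_Q=M_Qh_Q^{2\nu}$. The root is $U$, with budget $1$. Nodes with $a_Q\le\varepsilon$ have no children. The other nodes are of two types.

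- $Q$ is *heavy* if $m_{\bar\mu}(Q)>\tau M_Q/(2C_0)$. Its children are its $2^d$ dyadic subcubes of half the side, each with budget $C_1M_Q$.
- Otherwise $Q$ is *light*. By Lemma 3, some $\bar P\in\mathcal P$ has $|\bar f-\bar P|\le\tau a_Q/2$ on $Q$. Put
$$S_Q=\{x\in Q:\bar P(x)\le\textstyle\min_U\bar f+(A+\frac12)a_Q\}.$$
This set contains $\{x\in Q:\Delta(x)\le Aa_Q\}$, and $\Delta\le(A+1)a_Q$ on it. If it is empty, $Q$ has no children. Otherwise Lemma 4 supplies test points $Z_Q$ and children $Q_i$, which receive budgets $\theta_iM_Q$.

The children inherit the inequality $M_Q\ge m_{\bar\mu}(Q)$. This follows from (3) in the heavy case and from Lemma 4, applied to $\bar\mu$, in the light case.

**Step 2: The tree is small.** Let $V$ be the sum of $M_Qh_Q^\delta$ over all nodes up to some finite depth. The children of a light node contribute at most half as much as their parent. The children of a heavy node contribute at most $Cm_{\bar\mu}(Q)h_Q^\delta$. No cube occurs twice, so (3) gives
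$$V\le1+\frac V2+C\sum_{i\ge0}2^{-i\delta}.$$
Thus $V\le C$, uniformly in the depth. It follows that at most $\min(h^{-d},Ch^{2\nu-\delta}/\varepsilon)$ nodes of side $h$ have $a_Q>\varepsilon$. Summing over dyadic $h$ gives $C\varepsilon^{-d/\alpha}$. Each node has boundedly many children, so the whole tree has $O(\varepsilon^{-d/\alpha})$ nodes.

**Step 3: The design.** Form a list of pairs $(x_i,a_i)$ as follows.

- For each light node $Q$, include $(x,a_Q)$ for every $x\in Z_Q$.
- For each node $Q$ and each level $a\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,4]$, include $(x,a)$ for every interpolation node $x$ of $Q\cap\{\Delta\le a\}$, if that set is nonempty.

The list has length $N\le C\varepsilon^{-d/\alpha}\log(1/\varepsilon)$. Every pair has $a_i\ge\varepsilon$ and $\Delta(x_i)\le(A+1)a_i$.

Let $p$ give mass $\varepsilon/(Na_i)$ to each $x_i$, and the remaining mass to a minimizer of $\bar f$. For $f=f_\mu\in\mathcal F$ and $e=f-\bar f$, we then have
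$$\mathbb E_p\Delta\le(A+1)\varepsilon,\qquad\mathcal E:=\sum_i\frac{e(x_i)^2}{a_i}\le\frac N\varepsilon\,\mathbb E_pe^2.\tag{4}$$

**Step 4: The design controls every point.** Fix $x\in U$. Take a deepest node $Q\ni x$ with $m_\mu(Q)\le M_Q$; the root qualifies. One of the following must hold:

- $a_Q\le\varepsilon$;
- $\Delta(x)>Aa_Q$;
- $Q$ is light and $|e|>\tau a_Q/2$ at some point of $Z_Q$.

Indeed, if all three failed, a child containing $x$ would also qualify. For a heavy node this follows from (3). For a light node it follows from Lemma 4, since $x\in S_Q$ and $|f-\bar P|\le\tau a_Q$ on $Z_Q$. Consequently,
$$a_Q\le\varepsilon+\Delta(x)/A+4\mathcal E/\tau^2.\tag{5}$$

By Lemma 3, $e$ is within $2C_0a_Q$ of an element of $\mathcal P$ on $Q$. Let $a$ be the smallest level with $a\ge\Delta(x)$, so that $a\le\varepsilon+2\Delta(x)$. Let $v_l$ be the interpolation nodes of $Q\cap\{\Delta\le a\}$. Using (2), the inequality $|e|\le a/(4n)+ne^2/a$, and then (5),
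$$|e(x)|\le\frac A2a_Q+\sum_l|e(v_l)|\le\frac A2a_Q+\frac a4+n\mathcal E\le\Delta(x)+C\varepsilon+C\mathcal E.$$
Since $\mathbb E_p\bar f-f(x)=\mathbb E_p\Delta-\Delta(x)-e(x)$, claim (i) follows from (4).

For (ii), replace the tree by all dyadic cubes of the largest side $h$ with $h^{2\nu}\le\varepsilon$, each with budget $1$. There are $O(\varepsilon^{-d/(2\nu)})$ of them. Each satisfies $m_\mu(Q),m_{\bar\mu}(Q)\le1$ and $a_Q\le\varepsilon$, so Steps 3 and 4 apply. ∎

To finish, take $\varepsilon=T^{-\alpha/(2\alpha+d)}$ and $\gamma=C\varepsilon^{-1-d/\alpha}\log(1/\varepsilon)$. Rounding $p$ to the grid adds $O(\gamma T^{-2})=O(\varepsilon)$ to the bound of Lemma 5. Lemma 2 then gives
$$\mathcal R_T\le C\,T^{(\alpha+d)/(2\alpha+d)}\log^2T.$$
This proves the upper bound in Theorem 2(ii). Since $\delta$ is arbitrarily small, it also proves the one in Theorem 2(i). ∎

## 6 Conclusion

We determined the minimax regret exponents of rank-one adversarial kernel bandits, both for Matérn kernels and under uniform polynomial eigendecay. For Matérn kernels the exponent is $1/2$ with exact feedback and stays below $2/3$ with noise, although it tends to $1$ with the dimension over the RKHS ball. Two questions remain: whether the $T^{o(1)}$ factor in Theorem 2 can be made polylogarithmic, and how the constants must depend on $d$.

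## A Omitted Details from Section 5

### A.1 Useful Lemmas

We use two classical results.

**Yomdin–Gromov lemma** (Gromov, 1987; Burguet, 2008). *Let $Y\subset[-1,1]^N$ be a nonempty compact semialgebraic set of dimension at most $d$, and let $k\ge1$. Then $Y$ is the union of the images of at most $L_0$ maps $U\to Y$ of class $C^{k+1}$, whose derivatives up to order $k+1$ are bounded by $1$. The number $L_0$ depends only on $N,d,k$ and on the number and degrees of the polynomials defining $Y$.*

**Sard–Federer theorem** (Federer, 1969, Theorem 3.4.3). *Let $\phi$ be a $C^k$ map from an open subset of $\mathbb R^m$ into a Euclidean space, and let $0\le j\le m$. The image of $\{\operatorname{rank}D\phi\le j\}$ has Hausdorff dimension at most $j+(m-j)/k$.* The case $j=m$ is immediate.

The next lemma says that if the potential of a positive measure is nearly smooth along a $j$-dimensional surface, then the measure is nearly as spread out as that surface.

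**Lemma 6 (Smooth traces force spread).** *Let $k>D$, $1\le j\le d$ and $0<\kappa<j$. Let $\phi$ be a $C^k$ map from a closed ball $V$ about $0\in\mathbb R^j$ into $U$, with $D\phi(0)$ injective. There is a constant $C$, and for each $r\in(0,1]$ a number $\tau_r>0$, such that the following holds. If $h\in(0,1]$, $\mu\ge0$, $\int\omega\,d\mu\le1$, $g\in C^k(V)$, and $|(K_h*\mu)\circ\phi-g|\le\tau_r$ on $V$, then*
$$\int\omega\Big(\frac{z-\phi(0)}r\Big)\mu(dz)\le C(1+\|g\|_{C^k})\,r^\kappa.$$
*The constant $C$ may depend on $\phi$, but not on $r,h,\mu$ or $g$.*

*Proof.* After a rigid motion of $\mathbb R^d$ and a linear change of variable in $\mathbb R^j$, we may assume $\phi(0)=0$ and $D\phi(0)v=(v,0)$. This changes $\omega$ and $\|g\|_{C^k}$ by bounded factors. Write $z=(z',z'')\in\mathbb R^j\times\mathbb R^{d-j}$.

Let $\psi=(-\nabla^2)^k(\chi*\chi)$, where $\nabla^2$ is the Laplacian and $\chi\in C_c^\infty(\mathbb R^j)$ is real, radial and nonzero. Then $\psi$ is radial, $\hat\psi\ge0$, and $\psi$ annihilates polynomials of degree below $k$.

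**Step 1: Flattening the surface.** For small $t>0$, define
$$\Psi_t(z)=t^{-2\nu}\int\psi(v)K_h(\phi(tv)-tz)\,dv=c_0\int_0^{1/t}s^{2\nu-1}e^{-c_1h^2t^2s^2}\int\psi(v)e^{-\|\phi(tv)/t-z\|^2/s^2}dv\,ds.$$
For $s\le1$, the inner integral is $O(\omega(z))$. For $1\le s\le1/t$, the derivatives of order $i\in[1,k]$ of $v\mapsto\phi(tv)/(ts)$ are $O(t^{i-1}/s)=O(s^{-i})$. The chain rule, Taylor's theorem and the vanishing moments of $\psi$ then bound the inner integral by
$$Cs^{-k}\omega(z/s)\le Cs^{d+1-k}\omega(z).$$

Since $k>2\nu+d+1$, we get $|\Psi_t|\le C\omega$. By dominated convergence, as $t\to0$ the function $\Psi_t$ tends to
$$\Psi(z)=c_0\int_0^\infty s^{2\nu-1}\int\psi(v)e^{-(\|v-z'\|^2+\|z''\|^2)/s^2}dv\,ds,$$
locally uniformly in $z$ and uniformly in $h$. Therefore
$$|\Psi|\le C\omega,\qquad\sup_{z,h}\,(1+\|z\|)^d\,|\Psi_t(z)-\Psi(z)|\to0.\tag{6}$$

**Step 2: A positive combination of scales.** Fourier inversion in $z'$ and the substitution $s=b/\|\xi\|$ give
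$$\Psi(z)=c\int_{\mathbb R^j}\hat\psi(\xi)\|\xi\|^{-2\nu-j}e^{i\langle\xi,z'\rangle}\,\mathbb E\big[e^{-\|z''\|^2\|\xi\|^2/b^2}\big]d\xi,$$
where $b>0$ has density proportional to $b^{2\nu+j-1}e^{-b^2/4}$. So $\Psi(\cdot,0)$ is radial and has a nonnegative, nonzero Fourier transform.

Let $Y$ be $\sqrt2/b$ times an independent standard Gaussian vector in $\mathbb R^j$. The same formula shows that
$$\Psi(z)=\mathbb E\,\Psi(z'+\|z''\|Y,\,0).\tag{7}$$
(The law of $Y$ is the Poisson kernel of the extension problem of Caffarelli and Silvestre, 2007.)

Define the continuous function $W(z)=\int_0^\infty t^{-\kappa-1}e^{-1/t^2}\Psi(z/t)\,dt$. We have $W(0)>0$, because $\Psi(0)>0$. For nonzero $y\in\mathbb R^j$, polar coordinates give
$$W(y,0)=c\,\|y\|^{-\kappa}\int_{\mathbb R^j}\|v\|^{\kappa-j}e^{-\|v\|^2/\|y\|^2}\Psi(v,0)\,dv.$$
Since $\kappa<j$, the function $\|v\|^{\kappa-j}$ is a positive mixture of centered Gaussians. By Parseval's identity, every centered Gaussian has a strictly positive integral against $\Psi(\cdot,0)$. Hence the last integral is positive, and so is its limit as $\|y\|\to\infty$.

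Thus $W(y,0)\ge c(1+\|y\|)^{-\kappa}$. Identity (7) also holds for $W$, so
$$W(z)\ge c\,\mathbb E\big(1+\|z\|(1+\|Y\|)\big)^{-\kappa}\ge c'(1+\|z\|)^{-\kappa}.\tag{8}$$

**Step 3: The test.** For a small $t_0$, define the linear functional
$$\Lambda_r(F)=\int_0^{t_0}t^{-\kappa-2\nu-1}e^{-r^2/t^2}\int\psi(v)F(tv)\,dv\,dt.$$
The vanishing moments and $k>2\nu+\kappa$ give $|\Lambda_r(F)|\le C\|F\|_{C^k}$, uniformly in $r$. Also $|\Lambda_r(F)|\le\|F\|_\infty/\tau_r$ for some $\tau_r>0$.

Next,
$$\Lambda_r\big(K_h(\phi(\cdot)-z)\big)=\int_0^{t_0}t^{-\kappa-1}e^{-r^2/t^2}\Psi_t(z/t)\,dt.\tag{9}$$
Replacing $\Psi_t$ by $\Psi$ and $t_0$ by $\infty$ turns (9) into $r^{-\kappa}W(z/r)$. By (8), this is at least $c'(r+\|z\|)^{-\kappa}$.

By (6) and $\kappa<d$, the first replacement costs at most $o(1)(r+\|z\|)^{-\kappa}$, where $o(1)\to0$ as $t_0\to0$, uniformly in $r,h,z$. The second costs at most $Ct_0^{-\kappa}$. For $\|z\|>1$, the bound $|\Psi_t|\le C\omega$ shows directly that (9) is $O(\omega(z))$. Fixing $t_0$ small enough, we obtain
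$$\Lambda_r\big(K_h(\phi(\cdot)-z)\big)\ge\frac{c'}2(r+\|z\|)^{-\kappa}\mathbf 1\{\|z\|\le1\}-C\omega(z).$$

Integrate this against $\mu\ge0$. The left side becomes $\Lambda_r((K_h*\mu)\circ\phi)\le C\|g\|_{C^k}+1$. The lemma follows because
$$r^{-\kappa}\omega(z/r)\le(r+\|z\|)^{-\kappa}\mathbf 1\{\|z\|\le1\}+C\omega(z).\qquad∎$$

### A.2 Proof of Lemma 2 (From Exploration to Regret)

We claim that $\min_{p,\hat\ell}\sup_{f,x}J_q\le\varepsilon$ for every $q$. In the variables $p(v)$ and $p(v)\hat\ell(v,y,x)$, the feasible set is compact and convex. The function $J_q$ is continuous and convex in these variables, since its nonlinear terms are perspectives of log-sum-exp. By the minimax theorem, it suffices to respond to a given finitely supported distribution of $(f,x)$.

Let $\bar f=\mathbb Ef$, $f_x=\mathbb E[f\mid x]$ and $e_x=f_x-\bar f$, with $f_x=\bar f$ when $x$ has probability zero. By convexity, $\bar f$ and $f_x$ lie in $\mathcal F$. Take $p$ from the hypothesis and set
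$$\hat\ell(v,y,x)=-(y-\bar f(v))e_x(v)+\tfrac12e_x(v)^2\in[-6,6].$$

Given $v$ alone, $y$ has mean $\bar f(v)$. Hoeffding's lemma gives $\mathbb E[e^{-\hat\ell(v,y,x')}\mid v]\le1$ for each fixed $x'$. By Jensen's inequality, the logarithmic term of $J_q$ has nonpositive expectation.

Given $v$ and $x$, the mean of $\hat\ell(v,y,x)$ is $-e_x(v)^2/2$. Hence
$$\mathbb EJ_q\le\mathbb E_x\big[\mathbb E_p\bar f-f_x(x)-\gamma\,\mathbb E_pe_x^2\big]\le\varepsilon,$$
which proves the claim.

In round $t$, the expression multiplying $2\gamma$ in $J_{q_t}$ equals $\log(q_t(x)/q_{t+1}(x))$. Taking $f=\ell_t$ and $x=x_*$, and summing over $t$,
$$\mathcal R_T\le\varepsilon T+2\gamma\,\mathbb E\log\frac{q_{T+1}(x_*)}{q_1(x_*)}\le\varepsilon T+2\gamma\log|\mathcal X|.\qquad∎$$

### A.3 Proof of Lemma 3 (Local Expansion)

We have $\int\omega\,d|\mu'|\le1$. After the substitution $s\mapsto hs$, the left side of the expansion is
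$$c_0\iint e^{-\|u-z\|^2/s^2}s^{2\nu-1}e^{-c_1h^2s^2}ds\,\mu'(dz).$$
The range $s\le1$ contributes $K_h*\mu'$. In that range, for $u,u'\in U$, the Gaussian is at most $C\omega(z)$ and its increment is at most $C(\|u-u'\|/s)^{\min(\nu,1)}\omega(z)$. Integration gives the uniform bound and the Hölder estimate.

For $s\ge1$, derivatives of order $i$ in $u$ of the Gaussian are at most $C(i)s^{-i}\omega(z/s)\le C(i)s^{d+1-i}\omega(z)$. For $i>D$, this is integrable against $s^{2\nu-1}$ on $[1,\infty)$. So the contribution of $s\ge1$ has uniformly bounded derivatives of each order above $D$. Let $P$ be its Taylor polynomial of degree $D$ at $0$, and let $g$ be the remainder. ∎

### A.4 Proof of Lemma 4 (Certifying That Mass Is Spread Out)

Fix an integer $k>\max(D,2d/\delta)$. Rescale $Q$ to $U$ as in Lemma 3, and put $F=K_h*\mu'$. The hypothesis becomes $|F+g+P|\le\tau$ on $Z$, for some $P\in\mathcal P$ and some $g$ with $\|g\|_{C^k}\le C(k)$. We must bound $m_{\mu'}$ on the subcubes.

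**Step 1: Reduction to smooth charts.** Let $x_i$ and $P_i$ be as in (2) for the set $S$, and include the $x_i$ in $Z$. Since $F$ and $g$ are bounded and $\tau\le1$, we have $|P(x_i)|\le C$.

Apply the Yomdin–Gromov lemma to the graph $\{(x,P_1(x),P_2(x),\dots):x\in S\}$. This gives at most $L_0$ maps $\phi:U\to S$ whose images cover $S$, such that $\phi$ and all the $P_i\circ\phi$ have derivatives up to order $k+1$ bounded by $1$. By (2),
$$\|(g+P)\circ\phi\|_{C^k}\le C_2.$$
The constants $L_0$ and $C_2$ do not depend on $S,Q,\mu$ or $\tau$.

Call $F$ *$(\phi,\tau')$-smooth* if $F\circ\phi$ is uniformly within $\tau'$ of a function of $C^k$ norm at most $C_2$. The functions $(F+g+P)\circ\phi$ have a common modulus of continuity. So, given any $\tau'\in(0,1]$, we can take $\tau=\tau'/2$ and add to $Z$ the image under each $\phi$ of a sufficiently fine fixed grid. The hypothesis then implies that $F$ is $(\phi,\tau')$-smooth for every chart.

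**Step 2: One chart.** Let $\mathcal C$ be the uniform closure of the set of maps $U\to U$ with derivatives up to order $k+1$ bounded by $1$. By the Arzelà–Ascoli theorem, $\mathcal C$ is compact and consists of $C^k$ maps. Fix $\phi\in\mathcal C$.

Each $u\in U$ lies in the relative interior of exactly one face of $U$, where $U$ itself counts as a face. Let $j(u)$ be the rank at $u$ of the restriction of $\phi$ to that face.

We claim there is a positive integer $I(u)$ with the following property. For every dyadic $r\le1$, if $F$ is $(\phi,\tau')$-smooth with $\tau'$ small enough in terms of $\phi,u,r$, then
$$m_{\mu'}(Q')\le I(u)\,r^{j(u)-\delta/2}\tag{10}$$
for every dyadic cube $Q'\subset U$ of side $r$ that meets the open ball $B(\phi(u),r)$. For $j(u)=0$ this follows from (3). Otherwise, restrict $\phi$ to a $j(u)$-dimensional slice of the face through $u$ on which its differential is injective, and apply Lemma 6 with $\kappa=j(u)-\delta/2$.

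By the Sard–Federer theorem, applied on each face, each of the countably many sets
$$E_{j,I}=\{\phi(u):j(u)=j,\ I(u)=I\}$$
has Hausdorff dimension at most $j+d/k<j+\delta/2$. It can therefore be covered by open balls centered in it, with dyadic radii $r\le\frac12$ and with $\sum r^{j+\delta/2}$ as small as we wish. Choose these covers so that, summing over all $j$, $I$ and all balls,
$$\sum3^dI\,r^{j+\delta/2}\le\frac1{2L_0}.$$

Finitely many of these balls cover the compact set $\phi(U)$. Replace each by the at most $3^d$ dyadic cubes of side $r$ that meet it, and assign these cubes $\theta=Ir^{j-\delta/2}$. We obtain finitely many cubes that cover a neighborhood of $\phi(U)$ in $U$ and satisfy $\sum\theta r^\delta\le1/(2L_0)$. By (10), there is $\tau_\phi>0$ such that $(\phi,\tau_\phi)$-smoothness implies $m_{\mu'}\le\theta$ on all of them.

**Step 3: Uniformity.** If $\phi'$ is uniformly close enough to $\phi$, the same cubes cover $\phi'(U)$. By the uniform Hölder bound on $F$, $(\phi',\tau_\phi/2)$-smoothness then implies $(\phi,\tau_\phi)$-smoothness. Since $\mathcal C$ is compact, finitely many families of cubes serve all its maps. This gives one tolerance $\tau'$ and one bound on the number of cubes, valid for every chart.

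Use this $\tau'$ in Step 1. Pool the cubes of the at most $L_0$ charts of $S$, and keep one copy of each maximal cube. These cubes have disjoint interiors, cover $S$, and satisfy $\sum\theta r^\delta\le\frac12$. ∎

## B Lower Bounds for the Matérn Kernel

It suffices to give a random oblivious loss sequence with large expected regret.

### B.1 Lower Bound in Theorem 1

Let $z_\pm$ be the center of $U$ shifted by $\pm b$ in the first coordinate, and let $\bar f=\frac12(K(\cdot,z_+)+K(\cdot,z_-))$. For $b=0$, the minimizers of $\bar f$ are exactly the corners. So for a small fixed $b>0$, some minimizer $x$ lies off the hyperplane bisecting $z_+$ and $z_-$. Its mirror image $x'$ is also a minimizer.

Let $z_t=z_{\sigma_t}$ for independent uniform signs $\sigma_t$. Every learner has expected loss at least $T\min\bar f$. The losses of $x$ and $x'$ in round $t$ are $\min\bar f\pm b'\sigma_t$ for some $b'\ne0$. Hence the regret is at least $|b'|\,\mathbb E|\sum_t\sigma_t|\ge c\sqrt T$. ∎

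### B.2 Lower Bounds in Theorem 2

We realize the usual disjoint-bump instances (cf. Scarlett et al., 2017) as mixtures. Put $\sigma=\nu+d/2$ and $H=c_1-\nabla^2/4$. The Fourier transform of the kernel is proportional to $(c_1+\|\xi\|^2/4)^{-\sigma}$. So if $\mu$ has density $H^\sigma g$, then $f_\mu$ is a fixed multiple of $g$.

**A flat background.** Take a smooth positive function equal to $1$ near the origin and to $\|x\|^{-d-1}$ far from it. Let $g$ be its dilation by a large fixed factor $R$, so that $g=1$ on $U$. Derivatives of order $i$ of $g$ are $O(R^{-i}g)$.

Fix an integer $m>\sigma$. For large $R$ we have $H^mg\ge c_1^mg/2$. The operator $H^{\sigma-m}$ is convolution with a positive integrable Bessel kernel. Therefore $H^\sigma g$ is integrable and $H^\sigma g\ge c\,\omega$.

**Bumps.** Fix $b\in C_c^\infty((0,1)^d)$ with $b\ge0$ and $\max b=1$. Split $U$ into $N=w^{-d}\ge2$ cells with lower corners $v_i$, and let $b_i=b((\cdot-v_i)/w)$.

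The derivatives up to order $d+1$ of $(c_1w^2+\|\xi\|^2/4)^\sigma\hat b(\xi)$ are bounded in $L^1$, uniformly in $w\le1$, because $2\sigma-d-1>-d$. Fourier inversion gives
$$|H^\sigma b_i(z)|\le Cw^{-2\sigma}\omega\big((z-v_i)/w\big)\le C'w^{-2\sigma}\omega(z).\tag{11}$$

For part (i), put $\alpha=2\nu+d$ and $\varepsilon=cw^\alpha$ with $c$ small. By (11), the density $H^\sigma(g-\varepsilon b_i)$ is nonnegative. Its mass does not depend on $i$. Normalizing it gives a probability measure $\mu_i$ with
$$f_{\mu_i}=c_*(1-\varepsilon b_i)\quad\text{on }U.$$
Here $c_*$ is bounded away from zero, and $c_*\le\frac12$ if $R$ is large. The adversary draws $z_t\sim\mu_i$ independently.

For part (ii), put $\alpha=2\nu$ and $\varepsilon=cw^\alpha\le\frac12$. By (11), $\|H^\sigma b_i\|_1\le Cw^{-2\nu}$. So for small $c$, we have $-\varepsilon b_i=f_\mu$ for a signed measure of total variation at most $1$. This function is the mean of a random loss $\pm K(\cdot,z)$, which the adversary draws independently in each round.

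**Change of measure.** Let the feedback take values $\pm1$, and choose $i$ uniformly. Let $T_i$ count the plays in the interior of cell $i$. Relative to the instance with no bump, each such play contributes $O(\varepsilon^2)$ to the Kullback–Leibler divergence, and other plays contribute nothing. Pinsker's and Jensen's inequalities give
$$\frac1N\sum_i\mathbb E_iT_i\le\frac TN+CT\varepsilon\sqrt{T/N}.$$
For $w\asymp T^{-1/(2\alpha+d)}$ with a small enough constant, the right side is at most $3T/4$. The regret is then at least $c\varepsilon T\asymp T^{(\alpha+d)/(2\alpha+d)}$. This proves the lower bounds for noisy feedback.

**Mixtures with exact feedback.** We place Gaussian noise in the loss itself, as in Shamir (2015) and Iwazaki (2026). Let $\mu_0$ be the probability measure with density proportional to $H^\sigma g$. In round $t$, play the measure $\mu_i/2+\zeta_t\mu_0$, with independent
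$$\zeta_t\sim\mathcal N\big(\tfrac14,\tfrac1{64\log T}\big).\tag{12}$$
Since $f_{\mu_0}$ is a positive constant on $U$, the feedback is Gaussian with variance of order $1/\log T$. The same argument applies, with divergence $O(\varepsilon^2\log T)$ per play and $w\asymp(T\log T)^{-1/(2\alpha+d)}$.

Clipping $\zeta_t$ to $[0,\frac12]$ makes the losses admissible. It alters the sequence with probability at most $2/T$, and so costs $O(1)$ in the regret bound. ∎

## C Proof of Theorem 3 (Polynomial Eigendecay)

**Upper bound.** We first use a greedy determinant argument (cf. DeVore et al., 2013). Let $V_m=\operatorname{span}\{\Phi(x_1),\dots,\Phi(x_m)\}$ and $r_m=\sup_x\operatorname{dist}(\Phi(x),V_m)$. Choose each $x_{m+1}$ with $\operatorname{dist}(\Phi(x_{m+1}),V_m)\ge r_m/2$.

The Gram determinant of the first $m$ points is at least $(r_m/2)^{2m}$. By eigendecay, it is at most $(Cm)^m(m!)^{-\beta}$. Hence $r_m^2\le C'm^{1-\beta}$.

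Take $m=2^J\asymp T^{1/(2\beta)}$. Let $\Pi_0$ project onto $V_1$, let $\Pi_j$ project onto $V_{2^j}\ominus V_{2^{j-1}}$ for $1\le j\le J$, and let $\Pi_{J+1}$ project onto $V_m^\perp$. With $\rho_j=2^{-j(\beta-1)/2}$, we have $\|\Pi_j\Phi(x)\|\le C\rho_j$ for all $x$. Now transfer the adversary's decay to the learner:
$$K(x,z)=\langle\widetilde\Phi(x),\widetilde w(z)\rangle,\qquad\widetilde\Phi=\sum_j\rho_j\Pi_j\Phi,\qquad\widetilde w=\sum_j\rho_j^{-1}\Pi_j\Phi.$$
Then $\|\widetilde\Phi\|\le1$ and $\|\widetilde w\|\le B:=C\sqrt{\log T}$.

The component of $\widetilde\Phi(x)$ orthogonal to $V_m$ has squared norm at most $Cm^{2-2\beta}$. Write $\Sigma_p=\mathbb E_p[\widetilde\Phi\widetilde\Phi^\top]$. At $\lambda=m^{1-2\beta}$, the effective dimension satisfies
$$\sup_p\operatorname{Tr}\big((\Sigma_p+\lambda I)^{-1}\Sigma_p\big)\le m+Cm^{2-2\beta}/\lambda\le\bar d:=C'm.$$

Choose $\mathcal X'\subset\mathcal X$ whose features, projected onto $V_m$, form a $1/T$-net of the projected features of $\mathcal X$, with $\log|\mathcal X'|\le m\log(3T)$. Restricting to $\mathcal X'$ costs at most $1+2Tr_m^2$.

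We apply Theorem 1 of Zhang et al. (2026) with learning rate $1/(2B\sqrt T)$ and mixing coefficient $\bar d/\sqrt T$. For features of norm at most $1$, loss vectors of norm at most $B$, $\lambda\le1$, and effective dimension at most $\bar d\le\sqrt T$, it bounds the regret on $\mathcal X'$ by
$$5B\big(\sqrt T\log|\mathcal X'|+\bar d\sqrt T+T\sqrt{\lambda\bar d}\big).$$
These conditions hold for large $T$. The total regret is $\widetilde O(m\sqrt T+Tm^{1-\beta})=\widetilde O(T^{(\beta+1)/(2\beta)})$.

**Lower bound.** We use an infinite-dimensional linear kernel, as Chatterji et al. (2019) do, with one extra coordinate that supplies noise. Let $\mathcal X=[\frac12,1]\times[-1,1]^{\mathbb N}$ and
$$K(x,z)=c\Big(x_0z_0+\sum_{j\ge1}j^{-\beta}x_jz_j\Big),$$
with $c$ chosen so that $K(x,x)\le1$. Under every distribution, the coordinates beyond the first $i$ carry trace $O(i^{1-\beta})$. So the $2i$-th eigenvalue is $O(i^{-\beta})$, and the decay is uniform.

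Let $\varepsilon=1/(64\sqrt{T\log T})$ and $m=\lfloor\varepsilon^{-1/\beta}\rfloor$, and draw uniform signs $\sigma_1,\dots,\sigma_m$. Set $z_{t,j}=\sigma_j\varepsilon j^\beta$ for $1\le j\le m$, and $z_{t,j}=0$ for $j>m$. Set $z_{t,0}=\frac12+\zeta_t$, with $\zeta_t$ as in (12).

Flipping one sign changes the law of the interaction by Kullback–Leibler divergence at most $512T\varepsilon^2\log T=\frac18$. By Pinsker's inequality, $\mathbb E[\sigma_jx_{t,j}]\ge-\frac14$ for all $t$ and $j$. After clipping each $\zeta_t$ to $[0,\frac12]$, we have $z_t\in\mathcal X$, and this expectation changes by at most $4/T$.

Against the action with $x_0=\frac12$ and $x_j=-\sigma_j$, the regret is therefore at least
$$c\,\varepsilon\sum_{t\le T}\sum_{j\le m}\big(1+\mathbb E[\sigma_jx_{t,j}]\big)=\Omega(\varepsilon mT)=\widetilde\Omega\big(T^{(\beta+1)/(2\beta)}\big).\qquad∎$$
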